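# Optimality conditions for Pareto minima of pre-invex problems: a sharp threshold and an obstruction in infinite dimensions

Claude

*Autonomous unpublished manuscript*

Weak, strong and proper minima of a cone-pre-invex vector problem are characterised by multiplier rules. We ask whether the same is true of Pareto minima. The feasible set is closed and convex, the ordering cone is closed, convex and pointed with nonempty interior, and the positive scalarisations are locally Lipschitz and regular. In a Hilbert space, if the cone has a strictly positive functional, a first-order sequential rule characterises Pareto minimality at every point where the local relative deviation of the kernel $\eta(y,x)$ from $y-x$ is less than $1/\sqrt2$. The constant is exact. In $\ell_2$ there is a $C^\infty$ problem with three objectives and deviation at most $1/\sqrt2$ whose set of minima is not analytic, so that no Borel condition on countably many multipliers describes it. Without a bound on the deviation, differentiable problems with this property exist in every infinite dimensional separable Banach space.

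## 1. INTRODUCTION

Generalised convexity is used mainly to obtain optimality conditions which are both necessary and sufficient. Consider the minimisation of a vector function $f$ over a convex set $\Omega$ with respect to a cone $K$. Extending work of Swartz [16], Coladas, Li and Wang [5] characterised the weak, strong and proper minima of a $K$-pre-invex function by the condition

$$\partial^\circ(k^*f)(x)\cap F(\Omega,x)^+\neq\emptyset, \tag{1.1}$$

with a suitable requirement on $k^*$ in each case. For minima, that is, Pareto minima, they obtained a sufficient condition and a different necessary one. This paper concerns the missing equivalence.

For convex problems much is known. Che, Kim, Kojima and Ryan [3] describe the Pareto points of a closed convex subset of $\mathbb R^n$ by successive linear optimisation. In reflexive spaces, sequences of approximate multipliers characterise the solutions of convex programs without any constraint qualification [17, 8, 1], and this theory has been carried over to convex vector problems [2]. See also [18] for weak minima in finite dimensions, and [14] for generalised convexity conditions under which Kuhn–Tucker points are efficient. In nonreflexive spaces, weak\* sequential closures of convex sets may have to be iterated transfinitely [13], and Kaufman [9, 10] showed that attainment problems give rise to non-Borel sets.

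One might therefore expect a sequential form of (1.1) to settle the pre-invex case, at least in Hilbert space. We prove the following, under the standing assumptions of Section 2.

1. Suppose that $K$ has a strictly positive functional. A sequential form of (1.1) is necessary and sufficient for a minimum if the local deviation of the kernel from $y-x$ is less than $1/\sqrt2$ in a Hilbert space, or less than $1/3$ in a reflexive space (Corollary 3.1). No weak lower semicontinuity is assumed.
2. Suppose that the objective space has dimension at least three. In $\ell_2$ there is a $C^\infty$ pre-invex problem with deviation at most $1/\sqrt2$ whose minima are described by no *Borel rule* (Theorem 5.1). This notion, defined below, allows sequences of multipliers, nearby points and derivatives of all orders.
3. For the same objective spaces, every infinite dimensional separable Banach space carries a pre-invex problem with no Borel rule (Theorem 6.1).

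Thus, for the class of problems studied in [5], the missing equivalence cannot be supplied by any rule of this kind. The obstruction occurs in reflexive spaces, where convex problems have none.

Section 2 contains the definitions and two lemmas on kernels. The sufficient and the necessary condition are proved in Section 3. Section 4 constructs a model problem, which is made pre-invex in Hilbert space in Section 5 and in Banach spaces in Section 6.

## 2. PRELIMINARIES

Throughout, $X$ is a real Banach space with closed balls $B(x,r)$, and $Y$ is a real Hausdorff locally convex space. The cone $K\subset Y$ is closed, convex and pointed, and $e\in\operatorname{int}K$. We write $v\le w$ for $w-v\in K$. The functionals in $Y^*$ which are nonnegative on $K$ form $K^+$, and those which are positive on $K\setminus\{0\}$ form $K^{s+}$. The problem is

$$\text{(VP)}\qquad \text{minimise } f(x)\quad\text{subject to } x\in\Omega .$$

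Here $\Omega\subset X$ is nonempty, closed and convex, and $f:X\to Y$. For each $k^*\in K^+$, the function $k^*f$ is assumed locally Lipschitz and regular in Clarke's sense [4] at the points of $\Omega$. We denote Clarke's subdifferential by $\partial^\circ$. The dual of the cone of feasible directions at $x\in\Omega$ is

$$F(\Omega,x)^+=\{x^*\in X^*:\langle y-x,x^*\rangle\ge0,\ \forall y\in\Omega\}.$$

A point $x\in\Omega$ is a *minimum* if no $y\in\Omega$ satisfies $f(x)-f(y)\in K\setminus\{0\}$. It is a *weak minimum* if no $y\in\Omega$ satisfies $f(x)-f(y)\in\operatorname{int}K$.

**DEFINITION 2.1:** [19] The function $f$ is *$K$-pre-invex with kernel* $\eta:\Omega\times\Omega\to X$ if, for all $x,y\in\Omega$ and $\lambda\in[0,1]$, we have $x+\lambda\eta(y,x)\in\Omega$ and

$$f(x+\lambda\eta(y,x))\le(1-\lambda)f(x)+\lambda f(y). \tag{2.1}$$

A set $C\subset\Omega$ is *$\eta$-invex* if $x+\lambda\eta(y,x)\in C$ whenever $x,y\in C$ and $\lambda\in[0,1]$.

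Letting $\lambda\downarrow0$ in (2.1) and using regularity gives, as in [5, Lemma 2.6],

$$k^*f(y)-k^*f(x)\ge\langle\eta(y,x),x^*\rangle,\qquad k^*\in K^+,\ x^*\in\partial^\circ(k^*f)(x). \tag{2.2}$$

**DEFINITION 2.2:** The *deviation* $\operatorname{dev}(\eta,\bar x)\in[0,\infty]$ is the infimum of the numbers $\delta\ge0$ such that

$$\|\eta(y,x)-(y-x)\|\le\delta\|y-x\| \tag{2.3}$$

for all $x,y\in\Omega$ in some neighbourhood of $\bar x$.

Convex functions have a kernel of deviation zero, and so do some functions which are not weakly lower semicontinuous. An example is $-\|x\|$ on a closed half-space of $\ell_2$ missing the origin, with $\eta(y,x)=y-x+(\|y\|-\langle y,\hat x\rangle)\hat x$, where $\hat x=x/\|x\|$.

**DEFINITION 2.3:** Let $X$ be separable. A *Borel rule* for (VP) consists of a standard Borel space $M$ and a Borel set $R\subset\Omega\times M$ such that

$$x\text{ is a minimum of (VP)}\iff(\exists m\in M)\ (x,m)\in R .$$

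The element $m$ collects the multipliers. It may contain sequences in $X$, in $X^*$ with its weak\* Borel structure, and in any other standard Borel spaces. Both $M$ and $R$ may depend on the problem in an arbitrary way.

If $\dim Y<\infty$, the relations $x^*\in\partial^\circ(k^*f)(x)$ and $x^*\in F(\Omega,x)^+$ are Borel. Indeed, $(k^*f)^\circ(x;v)$ is upper semicontinuous in $(x,k^*)$, and each relation can be tested on a countable dense set. Limits, derivatives, and infima of scalarisations over $\Omega$ or $\Omega\cap B(x,r)$ may also be used. The definition does not cover arbitrary nets. Nor does it cover conditions which require optimising over the exact solution set of another problem, as in [3].

If a Borel rule exists, the set of minima is the projection of a Borel set and is therefore analytic. We use three classical facts from [11, Sections 14 and 25]. Every uncountable Polish space contains an analytic set whose complement is not analytic. Continuous images and preimages of analytic sets are analytic. Every analytic set is obtained from closed sets by the Suslin operation.

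**LEMMA 2.1.** *Let $f$ be $K$-pre-invex with kernel $\eta$, and let $v\in\operatorname{conv}f(\Omega\cap B(0,r))$. Then $f(z)\le v$ for some $z\in\Omega$. If $\delta<1$, $\gamma=(1+\delta)/(1-\delta)$ and (2.3) holds on $\Omega\cap B(0,\gamma r)$, one can take $\|z\|\le\gamma r$.*

**PROOF:** We use induction on the number of terms in the convex combination. Write $v=(1-\lambda)v'+\lambda f(y)$ with $\|y\|\le r$, and let $z'$ correspond to $v'$. Then $z=z'+\lambda\eta(y,z')$ satisfies $f(z)\le v$. Under the additional hypothesis,

$$\|z\|\le(1-\lambda)\gamma r+\lambda\big(r+\delta(1+\gamma)r\big)=\gamma r.\qquad\square$$

Put $\delta_X=1/\sqrt2$ if $X$ is a Hilbert space, and $\delta_X=1/3$ for any other reflexive space. The next lemma replaces weak compactness of sublevel sets. Its final iteration is borrowed from Michael's theory of paraconvex sets [12].

**LEMMA 2.2.** *Let $X$ be reflexive and $\delta<\delta_X$. There is a constant $\Lambda\ge1$ with the following property. If (2.3) holds on $\Omega\cap B(0,\Lambda\rho_0)$, and $C_1\supset C_2\supset\cdots$ are closed $\eta$-invex sets which all meet $B(0,\rho_0)$, then $\bigcap_nC_n\ne\emptyset$.*

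**PROOF:** Let $c=\delta/\sqrt{1-\delta^2}$ in the Hilbert case and $c=2\delta/(1-\delta)$ otherwise. Then $c<1$. Put $\Lambda=4+1/(1-c)$. The function $\rho(w)=\sup_n\operatorname{dist}(w,C_n)$ is 1-Lipschitz, and $\rho(0)\le\rho_0$.

We claim that if $\rho=\rho(w)>0$ and $B(w,4\rho)\subset B(0,\Lambda\rho_0)$, then some $w'$ satisfies

$$\|w'-w\|\le\rho,\qquad\rho(w')\le c\rho. \tag{2.4}$$

Choose $z_j\in C_j$ with $\|z_j-w\|\le\rho+1/j$, and pass to a subsequence converging weakly to a point $w'$. Then $\|w'-w\|\le\rho$. The number $r=\limsup\|z_j-w'\|$ is at most $2\rho$. In the Hilbert case $r\le\rho$, because $r^2=\limsup\|z_j-w\|^2-\|w'-w\|^2$.

For the proof of the claim, translate so that $w'=0$. Fix $n$, put $d=\operatorname{dist}(0,C_n)\le2\rho$, and let $0<\varepsilon<\rho$. Mazur's theorem gives a convex combination $\bar y=\sum_{i=1}^k\alpha_iy_i$ with

$$y_i\in C_n,\qquad\|y_i\|\le r+\varepsilon,\qquad\|\bar y\|\le\varepsilon .$$

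For small $\lambda>0$, take $x_0\in C_n$ with $\|x_0\|\le d+\lambda^2$, and define

$$x_i=x_{i-1}+\lambda\alpha_i\eta(y_i,x_{i-1})\in C_n,\qquad i=1,\dots,k.$$

The $y_i$ lie in $B(w,4\rho)$, and $\|\eta\|\le16\rho$ on pairs of feasible points of this ball. Since $\|x_0-w\|\le3\rho+\lambda^2$, induction shows for small $\lambda$ that $\|x_i-x_0\|\le16\rho\lambda$ and $x_i\in B(w,4\rho)$. Hence (2.3) yields

$$\|x_k-(1-\lambda)x_0-\lambda\bar y\|\le\lambda\delta\sum_i\alpha_i\|y_i-x_0\|+32\rho\lambda^2 .$$

As $\|x_k\|\ge d$, we obtain

$$d\le\varepsilon+\delta\sum_i\alpha_i\|y_i-x_0\|+(32\rho+1)\lambda. \tag{2.5}$$

The sum in (2.5) is at most $r+\varepsilon+\|x_0\|$. In the Hilbert case it is at most

$$\Big(\sum_i\alpha_i\|y_i-x_0\|^2\Big)^{1/2}\le\big((r+\varepsilon)^2+2\varepsilon\|x_0\|+\|x_0\|^2\big)^{1/2}.$$

Let $\lambda\downarrow0$ and then $\varepsilon\downarrow0$. We get $d\le\delta(r+d)$ in general, and $d^2\le\delta^2(r^2+d^2)$ in the Hilbert case. In both cases $d\le c\rho$. Since $n$ was arbitrary, (2.4) follows.

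Now start from $w_0=0$ and apply (2.4) repeatedly, keeping the point fixed if $\rho$ vanishes. Then $\rho(w_j)\le c^j\rho_0$ and $\|w_{j+1}-w_j\|\le c^j\rho_0$, so the choice of $\Lambda$ permits every step. The limit $w$ has $\rho(w)=0$ and so belongs to every $C_n$. $\square$

## 3. A SEQUENTIAL RULE FOR MINIMA

In this section $f$ is $K$-pre-invex with kernel $\eta$. We assume $K^{s+}\ne\emptyset$, which holds for instance if $Y$ is finite dimensional or a separable normed space, and we fix $k_0^*\in K^{s+}$. Consider two conditions on a point $x\in\Omega$.

**(C1)** There exist $r>0$ and $k_n^*\in k_0^*+K^+$ such that

$$\inf\{k_n^*(f(y)-f(x)):y\in\Omega\cap B(x,r)\}\to0 .$$

**(C2)** There exist $x_n\in\Omega$ and $k_n^*\in k_0^*+K^+$ such that

$$x_n\to x,\qquad k_n^*(f(x_n)-f(x))\to0,\qquad\operatorname{dist}\big(\partial^\circ(k_n^*f)(x_n),F(\Omega,x_n)^+\big)\to0 .$$

The distance is the infimum of the norm distances between points of the two sets. Condition (C1) is a local relative of Stein's criterion for admissibility [15], and (C2) has the form of Thibault's convex rule [17].

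**THEOREM 3.1.** *If (C1) holds, then $x$ is a minimum of (VP). The same is true of (C2) if $\eta$ is bounded near $(x,x)$.*

**PROOF:** Suppose that $f(x)-f(y)\in K\setminus\{0\}$ with $y\in\Omega$. Put $y_\lambda=x+\lambda\eta(y,x)$. For $0<\lambda\le1$ and all $k^*\in k_0^*+K^+$,

$$k^*(f(y_\lambda)-f(x))\le\lambda k_0^*(f(y)-f(x))<0. \tag{3.1}$$

For small $\lambda$ this contradicts (C1).

Under (C2), choose $x_n^*\in\partial^\circ(k_n^*f)(x_n)$ and $z_n^*\in F(\Omega,x_n)^+$ with $\|x_n^*-z_n^*\|\to0$. Fix $\lambda$ so small that the sequence $\eta(y_\lambda,x_n)$ is bounded. Since $x_n+\eta(y_\lambda,x_n)\in\Omega$, (2.2) gives

$$k_n^*(f(y_\lambda)-f(x_n))\ge\langle\eta(y_\lambda,x_n),x_n^*-z_n^*\rangle\to0 .$$

Together with $k_n^*(f(x_n)-f(x))\to0$, this contradicts (3.1). $\square$

**THEOREM 3.2.** *Let $x$ be a minimum of (VP). Suppose that either*

1. *$X$ is reflexive and $\operatorname{dev}(\eta,x)<\delta_X$, or*
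2. *$X$ and $Y$ are finite dimensional.*

*Then (C1) and (C2) hold.*

**PROOF:** We may assume $x=0$ and $f(x)=0$. In case 1, choose $\delta<\delta_X$ and $r>0$ such that (2.3) holds on $\Omega\cap B(0,\Lambda\gamma r)$, with $\gamma$ and $\Lambda$ as in Lemmas 2.1 and 2.2. In case 2, take $r=1$. Put $V=\operatorname{conv}f(\Omega\cap B(0,r))$ and fix $\varepsilon>0$. We first show that, for some $n$, the system

$$v\in V,\qquad v\le e/n,\qquad k_0^*(v)\le-\varepsilon \tag{3.2}$$

has no solution.

The sets $C_n=\{z\in\Omega:f(z)\le e/n,\ k_0^*f(z)\le-\varepsilon\}$ decrease and are $\eta$-invex. They are closed, since the order is determined by $K^+$. Their intersection is empty because $0$ is a minimum. Suppose that (3.2) is solvable for every $n$. In case 1, every $C_n$ meets $B(0,\gamma r)$ by Lemma 2.1, which contradicts Lemma 2.2. In case 2 the set $V$ is compact, so one $v$ solves all the systems, and Lemma 2.1 gives a point of $\bigcap_nC_n$. This is again a contradiction.

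For this $n$, separate the convex set $\{(v,k_0^*(v)):v\in V\}$ from the open convex set $(e/n-\operatorname{int}K)\times(-\infty,-\varepsilon)$. We obtain $k^*\in K^+$ and $\beta\ge0$, not both zero, with

$$k^*(v)+\beta k_0^*(v)\ge k^*(e)/n-\beta\varepsilon,\qquad\forall v\in V .$$

If $\beta=0$, taking $v=0$ gives $k^*(e)\le0$ and hence $k^*=0$. So $\beta>0$, and $k_0^*+k^*/\beta\ge-\varepsilon$ on $V$. This proves (C1).

Next let $0<\varepsilon_n<r$ with $\varepsilon_n\to0$. Choose $k_n^*\in k_0^*+K^+$ with $k_n^*f\ge-\varepsilon_n^2$ on $\Omega\cap B(0,r)$. Ekeland's principle [7] gives a point $x_n$ which minimises $k_n^*f+\varepsilon_n\|\cdot-x_n\|$ over this set and satisfies

$$\|x_n\|\le\varepsilon_n,\qquad-\varepsilon_n^2\le k_n^*f(x_n)\le0 .$$

It is a local minimiser over $\Omega$. By Clarke's necessary condition and sum rule [4, Sections 2.3 and 2.4], the distance in (C2) is at most $\varepsilon_n$. $\square$

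A kernel of finite deviation at $x$ is bounded near $(x,x)$. The two theorems therefore give the following.

**COROLLARY 3.1.** *Let $f$ be $K$-pre-invex with kernel $\eta$, let $k_0^*\in K^{s+}$, and let $x\in\Omega$.*

1. *Suppose that $X$ is a Hilbert space and $\operatorname{dev}(\eta,x)<1/\sqrt2$, or that $X$ is reflexive and $\operatorname{dev}(\eta,x)<1/3$. Then $x$ is a minimum of (VP) if and only if (C2) holds.*
2. *If $X$ and $Y$ are finite dimensional, then $x$ is a minimum of (VP) if and only if (C1) holds.*

For $\eta(y,x)=y-x$, the first part is a statement of the type found in [17, 1, 2]. We do not claim that $1/3$ is the best constant for reflexive spaces.

## 4. A MODEL PROBLEM

From now on $X$ is separable and infinite dimensional, and $\dim Y\ge3$. Our functions will take values in a three dimensional subspace containing $e$. Intersecting $K$ with that subspace, we may assume that $Y$ is Euclidean $\mathbb R^3$.

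As in Kaufman's work on nonreflexive spaces [9, 10], we encode an analytic set in a question of attainment. Here the encoding has to be compatible with smoothness and with (2.1).

Let $\Theta$ be the set of unit vectors in the boundary of $K^+$. It is compact, and it is uncountable because a base of $K^+$ is a planar convex body. Fix $k_0\in\operatorname{int}K^+$. The compact set

$$\Sigma=\{(\theta,\xi)\in\Theta\times K:\langle\theta,\xi\rangle=0,\ \langle k_0,\xi\rangle=1\}$$

projects onto $\Theta$. Choose an analytic set $E\subset\Theta$ whose complement is not analytic, and write

$$E=\bigcup_{\alpha\in\mathbb N^{\mathbb N}}\ \bigcap_{n\ge0}E_{\alpha|n}.$$

The sets $E_\sigma$ are closed, $\sigma$ runs over the finite sequences of positive integers, and $E_\emptyset=\Theta$. We write $\sigma j$ for $\sigma$ followed by $j$. Fix numbers $r_\sigma>0$ with $\sum_\sigma r_\sigma=1$.

Denote the points of $\Sigma\times\{0,1\}$ by $(\theta',\xi',i)$. Let $Q$ be the set of pairs $q=(\mu,(t_\sigma))$, where $\mu$ is a probability measure on this space and

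$$t_\emptyset=r_\emptyset\,\mu\{i=1\},\qquad0\le t_\sigma\le r_\sigma\,\mu\{\theta'\in E_\sigma\}\quad\text{for all }\sigma. \tag{4.1}$$

The measure of a closed set is weak\* upper semicontinuous in $\mu$. Hence $Q$ is convex and compact in the product topology. The functions

$$t_\sigma,\qquad\tau_\sigma=\sum_jt_{\sigma j},\qquad L=\int\big((1-i)\xi'-\theta'\big)\,d\mu$$

are continuous and affine on $Q$. We call $q$ *admissible* if $t_\sigma(q)>0$ implies $\tau_\sigma(q)>0$ for every $\sigma$.

For $(\theta,\xi)\in\Sigma$, let $q_{\theta,\xi}$ consist of the point mass at $(\theta,\xi,0)$ and the numbers $t_\sigma=0$. Thus $L(q_{\theta,\xi})=\xi-\theta$.

**PROPOSITION 4.1.** *Let $(\theta,\xi)\in\Sigma$.*

1. *$\langle\theta,L(q)\rangle\ge-1$ for all $q\in Q$.*
2. *If $\theta\in E$, then $L(q)=-\theta$ for some admissible $q$.*
3. *If $q$ is admissible, $\langle\theta,L(q)\rangle=-1$ and $\langle k_0,L(q)\rangle<\langle k_0,\xi-\theta\rangle$, then $\theta\in E$.*

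**PROOF:** We have $\langle\theta,(1-i)\xi'-\theta'\rangle\ge-1$, with equality only if $\theta'=\theta$. This proves part 1.

If $\theta\in\bigcap_nE_{\alpha|n}$, take the point mass at $(\theta,\xi,1)$. Put $t_\sigma=r_\sigma$ for the initial segments $\sigma$ of $\alpha$, and $t_\sigma=0$ otherwise. This proves part 2.

In part 3, $\mu$ is concentrated on $\{\theta'=\theta\}$. Hence

$$\mu\{i=1\}=\langle k_0,\xi-\theta-L(q)\rangle>0,$$

so $t_\emptyset>0$. Admissibility produces $\alpha$ with $t_{\alpha|n}>0$ for all $n$. By (4.1), $\theta\in E_{\alpha|n}$ for all $n$. $\square$

We next place $Q$ in $X$. List all the $t_\sigma$, all the $\tau_\sigma$, the coordinates of $L$, and the functions $2^{-l}\int g_l\,d\mu$, where $(g_l)$ is dense in the unit ball of $C(\Sigma\times\{0,1\})$. The resulting sequence $(\phi_j)$ separates the points of $Q$, and $\sum_j\|\phi_j\|_\infty<\infty$.

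Let $(b_i)$ be a normalised basic sequence in $X$ with closed span $Z$. Extend its coefficient functionals $b_i^*$ continuously to $X$. For numbers $\varepsilon_j\in(0,1]$ to be chosen, identify $q\in Q$ with $\sum_j\varepsilon_j\phi_j(q)b_{2j}$. This identification is an affine homeomorphism.

Let $W$ be the cone of vectors in $Z$ whose even coordinates vanish and whose odd coordinates are nonnegative. Put

$$a=\sum_{i\text{ odd}}2^{-i}b_i,\qquad U=a+W,\qquad\Omega=Q+U. \tag{4.2}$$

The set $\Omega$ is closed and convex, and each $x\in\Omega$ has a unique decomposition $x=q+u$. The functionals $\varepsilon_j^{-1}b_{2j}^*$ extend $t_\sigma$, $\tau_\sigma$ and $L$ to continuous linear maps on $X$ which vanish on $U$.

In Sections 5 and 6 we shall choose integers $m_n\ge1$, a constant $\Gamma\ge1$, and 1-Lipschitz functions $N_n:X\to[0,\infty)$ such that, for $x\in\Omega$,

$$N_n(x)\to0,\qquad N_n(x)\ge b_i^*(x)/(2\Gamma)\quad\text{for all odd }i\ge n. \tag{4.3}$$

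In particular, $N_n\ge\nu_n:=2^{-n-2}/\Gamma$ on $\Omega$. Define

$$\Psi_n(p,N)=\max\{p^{m_n+1}N^{-m_n}-p,\ 0\},\qquad p\ge0,\ N>0 .$$

This function is convex and positively homogeneous. It is nondecreasing in $p$ and nonincreasing in $N$, and it vanishes exactly when $p\le N$.

Let $\kappa$ be a nondecreasing convex $C^\infty$ function on $\mathbb R$ which vanishes exactly on $(-\infty,0]$. For small weights $w_{\sigma,n}>0$, define on $\Omega$

$$G(x)=\sum_{\sigma,n}w_{\sigma,n}\,\kappa\Big(\Psi_n\big(t_\sigma(x)^2,N_n(x)\big)-n\nu_n^{-m_n}\tau_\sigma(x)\Big),\qquad f(x)=L(x)+G(x)e. \tag{4.4}$$

To extend $f$ to $X$, note that for $\tau\ge0$,

$$\kappa\big(\Psi_n(t^2,N)-n\nu_n^{-m_n}\tau\big)=\kappa\big(t^{2m_n+2}N^{-m_n}-t^2-n\nu_n^{-m_n}\tau\big).$$

The right side is smooth for $N>0$, and it vanishes when $t,\tau\in[0,1]$ and $N\ge1$. On $[0,1]^2\times[\nu_n,\infty)$ it therefore agrees with a $C^\infty$ function $\chi_n$ having compact support in $\mathbb R^2\times(0,\infty)$. We use the bounded functions

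$$\chi_n\big(t_\sigma(x),\tau_\sigma(x),N_n(x)\big) \tag{4.5}$$

as the terms of $G$ on all of $X$, and take the weights small enough for uniform convergence.

**PROPOSITION 4.2.** *For $(\theta,\xi)\in\Sigma$, the point $x_{\theta,\xi}=q_{\theta,\xi}+a$ is a weak minimum of (VP), and the following statements are equivalent:*

1. *$\theta\notin E$;*
2. *$x_{\theta,\xi}$ minimises $\langle k_0,f(x)\rangle$ subject to $x\in\Omega$ and $\langle\theta,f(x)\rangle\le-1$;*
3. *$x_{\theta,\xi}$ is a minimum of (VP).*

*Consequently the set of minima of (VP) is not analytic.*

**PROOF:** We first show that $q$ is admissible if and only if $G(q+u)=0$ for some $u\in U$. If $G(q+u)=0$ and $\tau_\sigma(q)=0$, then $t_\sigma(q)^2\le N_n(q+u)$ for all $n$. So $t_\sigma(q)=0$ by (4.3).

Conversely, let $q$ be admissible. For each $\sigma$ with $t_\sigma(q)>0$, choose an odd integer $i(\sigma)\ge1/\tau_\sigma(q)$. Summing over these $\sigma$, put

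$$u=a+2\Gamma\sum_\sigma r_\sigma b_{i(\sigma)} .$$

For $n\le i(\sigma)$ we have $N_n(q+u)\ge r_\sigma\ge t_\sigma(q)^2$. For $n>i(\sigma)$, the value of $\Psi_n$ in (4.4) is at most $\nu_n^{-m_n}\le n\nu_n^{-m_n}\tau_\sigma(q)$. Terms with $t_\sigma(q)=0$ also vanish. Hence $G(q+u)=0$.

Now $f(x_{\theta,\xi})=\xi-\theta$ and $\langle\theta,e\rangle>0$. By Proposition 4.1(1), $x_{\theta,\xi}$ minimises $\langle\theta,f\rangle$ over $\Omega$, so it is a weak minimum.

Every point $q+u$ feasible in statement 2 has $G(q+u)=0$ and $\langle\theta,L(q)\rangle=-1$. Thus 1 implies 2, by Proposition 4.1(3). Statement 2 implies 3 because $\theta\in K^+$ and $k_0\in K^{s+}$. If $\theta\in E$, Proposition 4.1(2) gives $y\in\Omega$ with $f(y)=f(x_{\theta,\xi})-\xi$. So 3 implies 1.

The map $(\theta,\xi)\mapsto x_{\theta,\xi}$ is continuous. If the set of minima were analytic, so would be its preimage in $\Sigma$ and the projection $\Theta\setminus E$ of that preimage. This contradicts the choice of $E$. $\square$

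It remains to find a kernel. For $x=q+u$ and $y=q'+u'$ in $\Omega$, write

$$p_\sigma=t_\sigma(x)^2,\qquad p'_\sigma=t_\sigma(y)^2,\qquad x_\lambda=x+\lambda\eta(y,x).$$

When $\sigma$ is fixed, we omit it and put $p_\lambda=(1-\lambda)p+\lambda p'$.

**PROPOSITION 4.3.** *Suppose that, for all $x,y\in\Omega$, we have $x+\eta(y,x)\in q'+U$ and*

$$\Psi_n\big(p_\lambda,N_n(x_\lambda)\big)\le(1-\lambda)\Psi_n\big(p,N_n(x)\big)+\lambda\Psi_n\big(p',N_n(y)\big) \tag{4.6}$$

*for all $\sigma$, $n$ and $0<\lambda<1$. Then $f$ is $K$-pre-invex with kernel $\eta$.*

**PROOF:** The point $x_\lambda$ lies in $\Omega$, and its $Q$-component is $(1-\lambda)q+\lambda q'$. So $L$ and $\tau_\sigma$ interpolate linearly between their values at $x$ and $y$, and $t_\sigma(x_\lambda)^2\le p_\lambda$. Monotonicity of $\Psi_n$ in $p$, inequality (4.6), and convexity and monotonicity of $\kappa$ give

$$G(x_\lambda)\le(1-\lambda)G(x)+\lambda G(y).$$

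The case $\lambda=1$ follows by continuity. $\square$

## 5. MINIMA IN HILBERT SPACE

We begin with an elementary inequality.

**PROPOSITION 5.1.** *Let $c>1$, and let $m\ge10/(c-1)$ be an integer. If $\alpha,\beta,\gamma>0$, $\omega\in[0,1]$ and*

$$\gamma^2\ge(1-\omega+c\omega)^2\alpha^2+\omega^2\beta^2,$$

*then $\gamma^{-m}\le(1-\omega)\alpha^{-m}+\omega\beta^{-m}$.*

**PROOF:** If $\omega\le9/10$, Bernoulli's inequality gives

$$(1-\omega)(1-\omega+c\omega)^m\ge(1-\omega)(1+10\omega)\ge1,$$

so $\gamma^{-m}\le(1-\omega)\alpha^{-m}$. If $\gamma\ge\beta$, the conclusion holds because also $\gamma\ge\alpha$.

In the remaining case, $\alpha^2<(1-\omega^2)\beta^2\le\omega^2\beta^2/4$. Since $2^m\ge m+1$,

$$(1-\omega)\alpha^{-m}+\omega\beta^{-m}\ge(\omega\beta)^{-m}\big((m+1)(1-\omega)+\omega^{m+1}\big)\ge(\omega\beta)^{-m}\ge\gamma^{-m}.\qquad\square$$

**THEOREM 5.1.** *Let $X$ be a separable infinite dimensional Hilbert space, and let $\dim Y\ge3$. There exist a closed convex set $\Omega\subset X$ and a Lipschitz $C^\infty$ map $f$ from $X$ into a three dimensional subspace of $Y$ such that*

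1. *$f$ is $K$-pre-invex on $\Omega$ with a kernel satisfying $\operatorname{dev}(\eta,x)\le1/\sqrt2$ for all $x\in\Omega$;*
2. *the set of minima of (VP) is not analytic, so (VP) has no Borel rule.*

**PROOF:** In Section 4 take $(b_i)$ orthonormal, $\varepsilon_j=1$, $\Gamma=1$ and $m_n=n$. Let $P_n$ be the orthogonal projection onto the closed span of the $b_i$ with $i\ge n$ odd. Put $N_n(x)=\|P_nx\|$. Then (4.3) holds.

Each function (4.5) is $C^\infty$ with bounded derivatives of every order. Enumerate these functions, and choose the weights so that the $j$th weighted term and its first $j$ derivatives are bounded by $2^{-j}$. Then $f$ is Lipschitz and $C^\infty$, and part 2 is Proposition 4.2.

*The kernel.* Inequalities between vectors of $W$ are meant coordinatewise. Put $\eta(x,x)=0$. Let $x=q+u$ and $y=q'+u'$ be distinct, and put $\Delta=\|y-x\|$. For $r>0$, let $v(r)\in W$ have the coordinates

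$$\Big(\min\{N_i(u),r\}^2-\min\{N_{i+1}(u),r\}^2\Big)^{1/2}.$$

Then

$$0\le v(r)\le u,\qquad N_n(v(r))=\min\{N_n(u),r\},\qquad P_nv(r)=P_nu\ \text{ if }N_n(u)\le r. \tag{5.1}$$

Let $n_0$ be the least $n\ge1$ with $\nu_n\le\Delta$. Put $c=1+10/n_0$ and $J=\{\sigma:p'_\sigma>cp_\sigma>0\}$. Define

$$\eta(y,x)=y-x+z,\qquad z=c^2\,v(\Delta/\sqrt2)+c\sum_{\sigma\in J}\frac{p'_\sigma}{p_\sigma}\,v(p_\sigma). \tag{5.2}$$

Since $\|v(r)\|\le r$, the series converges absolutely. Thus $z\in W$ and $x+\eta(y,x)\in q'+U$.

*The deviation.* For $\sigma\in J$ we have $t_\sigma(y)-t_\sigma(x)\ge(1-c^{-1/2})\,t_\sigma(y)$. The $t_\sigma$ are distinct orthonormal coordinates, so

$$\sum_{\sigma\in J}p'_\sigma\le(1-c^{-1/2})^{-2}\Delta^2 .$$

Therefore

$$\frac{\|z\|}{\Delta}\le\frac{c^2}{\sqrt2}+c\,(1-c^{-1/2})^{-2}\Delta .$$

As $\Delta\to0$, we have $n_0\to\infty$ and $n_0=O(\log(1/\Delta))$. So $c\to1$, and the last term is $O(n_0^2\Delta)$, which tends to zero. The right side therefore tends to $1/\sqrt2$, uniformly in $x$ and $y$.

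*Pre-invexity.* We verify (4.6). Fix $\sigma$, $n$ and $0<\lambda<1$, and put

$$u_\lambda=(1-\lambda)u+\lambda u'+\lambda z,\qquad A=\|P_nu\|,\quad B=\|P_nu'\|,\quad N=\|P_nu_\lambda\|.$$

These three numbers are the values of $N_n$ at $x$, $y$ and $x_\lambda$.

*Case 1: $pp'=0$.* We have $N\ge(1-\lambda)A$ and $N\ge\lambda B$. Homogeneity and monotonicity of $\Psi_n$ give (4.6).

*Case 2: $A>\Delta/\sqrt2$.* By (5.1),

$$\langle P_nu,z\rangle\ge\|P_nv(\Delta/\sqrt2)\|^2=\Delta^2/2 .$$

Also $2\langle P_nu,u'\rangle\ge A^2+B^2-\Delta^2\ge2AB-\Delta^2$. Hence

$$AN\ge\langle P_nu,u_\lambda\rangle\ge(1-\lambda)A^2+\lambda AB .$$

So $N\ge(1-\lambda)A+\lambda B$, and convexity and monotonicity of $\Psi_n$ give (4.6).

*Case 3: $\sigma\in J$ and $A>p$.* Here $u_\lambda\ge(1-\lambda+\lambda p'/p)\,v(p)$ and $N_n(v(p))=p$. So $N\ge p_\lambda$, and the left side of (4.6) vanishes.

*Case 4: none of the above.* Then $pp'>0$ and $\nu_n\le A\le\Delta/\sqrt2$. It follows that $m_n=n\ge n_0=10/(c-1)$. Moreover,

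$$P_nz\ge c\,(p'/p)\,P_nu .$$

If $\sigma\notin J$, this comes from the first term of $z$, because $p'\le cp$. If $\sigma\in J$, it comes from the term indexed by $\sigma$, because $A\le p$. With $\omega=\lambda p'/p_\lambda$ we obtain

$$\frac{P_nu_\lambda}{p_\lambda}\ge(1-\omega+c\omega)\frac{P_nu}{p}+\omega\frac{P_nu'}{p'} .$$

The two vectors on the right have nonnegative coordinates. So Proposition 5.1 applies with $\alpha=A/p$, $\beta=B/p'$ and $\gamma=N/p_\lambda$. Multiplying its conclusion by $p_\lambda$ gives

$$p_\lambda^{\,n+1}N^{-n}\le(1-\lambda)p^{n+1}A^{-n}+\lambda(p')^{n+1}B^{-n}.$$

Subtracting $p_\lambda$ and taking positive parts yields (4.6). Proposition 4.3 completes the proof. $\square$

For $\dim Y<\infty$, condition (C2) has the form required in Definition 2.3. Combining Corollary 3.1 with Theorem 5.1 gives the exact threshold.

**COROLLARY 5.1.** *Let $X$ be a separable infinite dimensional Hilbert space, let $3\le\dim Y<\infty$, and let $\delta\ge0$. Consider the $K$-pre-invex problems having a kernel with deviation at most $\delta$ at every feasible point. The following statements are equivalent:*

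1. *(C2) characterises the minima of every such problem;*
2. *every such problem has a Borel rule;*
3. *$\delta<1/\sqrt2$.*

Statement 2 of Proposition 4.2 gives a consequence for scalar programming. It exhibits a compact family of smooth pre-invex programs over $\Omega\subset\ell_2$, each with one inequality constraint. Their solutions cannot be characterised by a condition which is jointly Borel in the parameter, the point and the multipliers. So the qualification-free sequential rules of [17, 8] have no extension to all pre-invex programs in Hilbert space.

## 6. MINIMA IN BANACH SPACES

When no bound on the deviation is required, the obstruction does not depend on the geometry of the space.

**THEOREM 6.1.** *Let $X$ be a separable infinite dimensional Banach space, and let $\dim Y\ge3$. There exist a closed convex set $\Omega\subset X$ and a Lipschitz, Gâteaux differentiable map $f$ from $X$ into a three dimensional subspace of $Y$ such that*

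1. *every scalarisation $k^*f$ is regular;*
2. *$f$ is $K$-pre-invex on $\Omega$ with a kernel bounded on bounded sets;*
3. *the set of minima of (VP) is not analytic, so (VP) has no Borel rule.*

**PROOF:** The assertions are unaffected by equivalent renorming. Since $X$ is separable, we may assume that the dual norm is strictly convex [6, Chapter II].

Take any normalised basic sequence $(b_i)$. Now let $P_n$ be the projection of $Z$ which retains all coordinates with $i\ge n$, and put $\Gamma=\sup_n\|P_n\|$. Take $m_n=1$ and

$$D_n=\{d\in Z:-P_nd\in W\},\qquad N_n(x)=\operatorname{dist}(x,D_n).$$

The $D_n$ are increasing closed convex cones containing $-W$ and $\ker P_n$. Hence the $N_n$ are sublinear and decrease with $n$. They satisfy $N_n(x+w)\ge N_n(x)$ for $w\in W$, and $N_n(x)\le\|P_nx\|$ on $Z$. For odd $i\ge n$, the functional $b_i^*$ is nonpositive on $D_n$ and has norm at most $2\Gamma$ on $Z$. This proves (4.3), and part 3 follows from Proposition 4.2.

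Choose the $\varepsilon_j$ so that $\varepsilon_j\|\phi_j\|_\infty\le4^{-j}/(16\Gamma)$. Then $N_n(\pm q)\le\|P_nq\|\le\nu_n/2$ for $q\in Q$. Consequently

$$\tfrac12N_n(x)\le N_n(u)\le\tfrac32N_n(x),\qquad x=q+u\in\Omega. \tag{6.1}$$

*Regularity.* At a point where $N_n>0$, all subgradients of $N_n$ have norm one. By strict convexity there is only one. So $N_n$ is Gâteaux differentiable on $\{N_n>0\}$, with a derivative that is norm-to-weak\* continuous.

Each function (4.5) is therefore bounded, Lipschitz and Gâteaux differentiable on $X$, with a derivative continuous in the same sense. For small weights the same is true of $G$. The mean value theorem then shows that the Clarke derivative of $k^*f$ equals its directional derivative. This proves part 1.

*The kernel.* Fix $x=q+u$ and $y=q'+u'$ in $\Omega$. Put $A_n=N_n(x)$, and let $\varphi_n$ be the derivative of $N_n$ at $x$. By sublinearity, $\varphi_n\le N_n$ and $\varphi_n(x)=A_n$. It follows that

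$$\varphi_n\ge0\text{ on }W,\qquad\varphi_n=0\text{ on }\ker P_n,\qquad|\varphi_n|\le A_n/2\text{ on }Q,\qquad\varphi_n(u)\ge A_n/2. \tag{6.2}$$

By (6.1) there is $d_l\in D_l$ with $\|u-d_l\|\le2A_l$. Put $v_l=P_l(u-d_l)/A_l$ for $l\ge1$, and $v_0=0$. Then $\|v_l\|\le2\Gamma$ and $A_lv_l\in P_lu+W\subset W$. By (6.2),

$$\varphi_n(v_l)\ge A_n/(2A_l),\qquad n\ge l\ge1. \tag{6.3}$$

If $p_\sigma>0$, let $l(\sigma)$ be the least $l\ge1$ with $A_l\le p_\sigma$. Define

$$\eta(y,x)=q'-q+2u+12u'+6\sum_{\sigma:\,p_\sigma>0}p'_\sigma\big(v_{l(\sigma)}+v_{l(\sigma)-1}\big). \tag{6.4}$$

Since $\sum_\sigma p'_\sigma\le1$, this kernel is bounded on bounded sets. All terms after $q'-q$ lie in $W$, so $x+\eta(y,x)\in q'+U$.

*Pre-invexity.* Fix $\sigma$, $n$ and $0<\lambda<1$, and write $N=N_n(x_\lambda)$ and $B=N_n(y)$. To prove (4.6), it suffices to show that either $N\ge p_\lambda$ or

$$p_\lambda^2/N\le(1-\lambda)p^2/A_n+\lambda(p')^2/B. \tag{6.5}$$

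The $U$-component of $x_\lambda$ lies in $12\lambda u'+W$, so (6.1) gives $N\ge4\lambda B$. If $\lambda p'\ge(1-\lambda)p$, then $p_\lambda\le2\lambda p'$, and (6.5) follows.

Suppose instead that $\lambda p'<(1-\lambda)p$. Then $p>0$, and we put $l=l(\sigma)$. By (6.2), $\varphi_j(q'-q+2u)\ge0$ for every $j$. Hence

$$N_j(x_\lambda)\ge\varphi_j(x_\lambda)\ge A_j+6\lambda p'\,\varphi_j(v_l+v_{l-1}). \tag{6.6}$$

If $n<l$, use (6.3) and (6.6) with $j=l-1$. Since $A_{l-1}>p$,

$$N\ge N_{l-1}(x_\lambda)\ge A_{l-1}+3\lambda p'\ge p_\lambda .$$

If $n\ge l$, use them with $j=n$. Since $A_l\le p$, we get $N\ge A_n(p+3\lambda p')/p$. On the other hand, $\lambda p'<(1-\lambda)p$ implies

$$p_\lambda^2\le(1-\lambda)p\,(p+3\lambda p').$$

Thus $p_\lambda^2/N\le(1-\lambda)p^2/A_n$, which gives (6.5). Proposition 4.3 now proves part 2. $\square$

For $\dim Y<\infty$, condition (C1) also has the form required in Definition 2.3. Corollary 3.1(2) and Theorem 6.1 therefore give the last result.

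**COROLLARY 6.1.** *Let $X$ be a separable Banach space, and let $3\le\dim Y<\infty$. Every $K$-pre-invex problem (VP) on $X$ has a Borel rule if and only if $X$ is finite dimensional.*

The assumption $\dim Y\ge3$ cannot be dropped. If $\dim Y=2$, we may take $K=\mathbb R^2_+$. The weak minima form a closed set, and each minimises a nonzero nonnegative combination of $f_1$ and $f_2$. Such a point fails to be a minimum exactly when it minimises one objective while the other exceeds its infimum over those minimisers. Hence the set of minima is Borel.
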